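# Sharp Lower Bounds on Error Bound Orders for Monotone Affine Variational Inequalities on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a polytope, the gap function of a monotone affine variational inequality grows at least quadratically with the distance to the solution set. It grows linearly if there is a nondegenerate solution, and in particular if the matrix is skew-symmetric. We determine how much of this can survive on a compact convex body in $R^n$ that is not a polytope. If the exposed points of the body have Hausdorff dimension $\alpha(n-1)$, then the worst-case orders of growth over nondegenerate, skew-symmetric, and all monotone affine problems are at least $1+\alpha$, $2+\alpha$, and $2+2\alpha$. For every $n\ge2$ and $\alpha\in[0,1]$, a single body gives equality in all three bounds. We also characterize the convex bodies on which, for every monotone affine problem, a nondegenerate solution exists exactly when the growth is linear. They include bodies that are not polytopes.

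**Key Words.** Affine variational inequalities, gap function, nondegeneracy, Hölder error bounds, Hausdorff dimension.

## 1 Introduction

Goldman and Tucker [8] proved that solvable skew-symmetric linear complementarity problems have strictly complementary solutions. For general monotone problems such solutions may be absent, and their presence decides the quality of the available error bounds. The bound of Mangasarian and Shiau [14] contains a square root, which Mangasarian [13] removed under strict complementarity. Ferris and Mangasarian [6] related this to weak sharp minima and to minimum principle sufficiency.

Ferris and Pang [7] completed this theory for the monotone affine variational inequality on a polyhedron. They showed that the following are equivalent: existence of a nondegenerate solution, weak sharpness of the gap function, a linear error bound, a simplified description of the solution set, and a restricted minimum principle sufficiency. A skew-symmetric problem that is solvable has all five properties. None of the properties refers to multipliers, so all of them make sense on an arbitrary compact convex set.

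It is known from examples that polyhedrality cannot simply be dropped. Burke and Ferris [3, Example 4.3] separate minimum principle sufficiency from weak sharpness. Semidefinite programs can lack strictly complementary solutions [1]. Wei, Lee, Zhang, and Luo [19] give a bilinear game on a curved set for which the linear convergence obtained on polytopes is lost. On the positive side, there are Hölder bounds for convex quadratic inequalities [18] and linear matrix inequalities [17], with exponents that depend on a singularity degree of the defining system. Marcotte and Zhu [15] characterize weak sharpness of individual variational inequalities through the dual gap function.

These results concern particular problems or particular representations. They leave open how well a nonpolyhedral *set* can behave. The question is natural because the gap function serves as a measure of progress on general compact convex sets; see, for instance, [10]. We give two answers for monotone affine problems on convex bodies.

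The first is a lower bound for every body that is not a polytope, with matching examples. Say that a problem has an error bound of order $p$ if its gap function dominates a multiple of the $p$th power of the distance to the solution set. The worst-case orders are as follows.

| Body in $R^n$ | nondegenerate | skew-symmetric | monotone |
|---|---|---|---|
| polytope (known) | $1$ | $1$ | $2$ |
| not a polytope, exposed points of dimension $\alpha(n-1)$ | $\ge1+\alpha$ | $\ge2+\alpha$ | $\ge2+2\alpha$ |
| not a polytope, semialgebraic | $\ge2$ | $\ge3$ | $\ge4$ |

Both rows of lower bounds are sharp. The skew-symmetric order jumps: on every body other than a polytope, some skew-symmetric problem violates even the square-root error bound.

The second answer describes exactly the bodies on which each implication of the Ferris–Pang theorem survives. The full theorem holds only on polytopes. Its central equivalence, between nondegeneracy and a linear error bound, holds on a strictly larger class. To our knowledge, both answers are new. The proofs use Klee's characterizations of polyhedra [11] and the notion of an amenable face [12]. Unbounded sets are not treated.

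## 2 Definitions and Review

Throughout, $n\ge2$ and $C\subseteq R^n$ is a *convex body*, that is, a compact convex set with nonempty interior. We write $N_C(x)$ and $T_C(x)$ for the normal and tangent cones, and $\sigma(w)\equiv\max_{z\in C}w^Tz$ for the support function. The dual of a cone $K$ is $K^*$. Standard convex analysis is used as in [16]. The notation $a\lesssim b$ means $a\le\kappa b$ for a constant $\kappa$ that does not depend on the variable points.

Let $F(x)\equiv q+Mx$, where $M$ is positive semidefinite but not necessarily symmetric. The monotone affine variational inequality (AVI) on $C$ asks for $x\in C$ with $-F(x)\in N_C(x)$. Its solution set $S$ is nonempty, compact, and convex [4]. The gap function
$$g(x)\equiv\max_{z\in C}F(x)^T(x-z)$$
is finite and convex on $R^n$. On $C$ it is nonnegative and vanishes exactly on $S$.

A solution $x$ is *nondegenerate* if $-F(x)\in\operatorname{ri}N_C(x)$. Equivalently, the cone $T_C(x)\cap F(x)^\perp$ is a subspace [7, Section 2]. This subspace is then $N_C(x)^\perp$, the lineality space of $T_C(x)$.

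**Definition 1** *The AVI has an* error bound of order $p\ge1$ *if $\operatorname{dist}(x\mid S)^p\lesssim g(x)$ for $x\in C$. Let $p_{\rm mon}(C)$ be the infimum of those $p$ for which every monotone AVI on $C$ has an error bound of order $p$. Define $p_{\rm sk}(C)$ in the same way using only skew-symmetric $M$, and $p_{\rm nd}(C)$ using only monotone AVIs that have a nondegenerate solution.*

The constant in the error bound may depend on the problem, and $\inf\emptyset=\infty$. By compactness, a bound that holds on $C$ near $S$ holds on all of $C$ and implies bounds of all higher orders.

**Definition 2** *A closed convex set $D$ is* polyhedral at $x\in D$ *if $\operatorname{cone}(D-x)$ is finitely generated. A point $x\in C$ is a* vertex *if $N_C(x)$ has nonempty interior. A face $G$ of $C$ is* amenable *if*
$$\operatorname{dist}(x\mid G)\lesssim\operatorname{dist}(x\mid\operatorname{aff}G)\quad\text{for }x\in C.$$

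Polyhedrality at $x$ is equivalent to $D$ agreeing with a polyhedron near $x$. The last condition is the form that the amenability of [12] takes for compact sets.

Besides Hoffman's error bound for linear inequalities [9], we quote two theorems.

* **Ferris and Pang** [7, Theorem 1 and Corollary 1]. On a polytope, statements (a), (c), and (d) of Section 3 below are equivalent for every monotone AVI. They hold whenever $M$ is skew-symmetric.
* **Klee** [11]. A convex body is a polytope if all its orthogonal projections onto two-dimensional subspaces are polygons.

## 3 Miscellaneous Preliminary Results

Translating $C$ changes only $q$, so we may place any chosen solution at the origin.

**Proposition 1** *If $0\in S$, then*
$$g(x)=x^TMx+q^Tx+\sigma(-F(x)),\tag{1}$$
*and all three terms are nonnegative on $C$. In particular, every $x\in S$ satisfies*
$$(M+M^T)x=0,\qquad q^Tx=0,\qquad -F(x)\in N_C(0).\tag{2}$$

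**Proof** The identity is the definition of $g$. The terms are nonnegative because $M$ is positive semidefinite, $0\in S$, and $0\in C$, respectively. At a solution all three vanish. □

By (2), the convex function
$$\ell(x)\equiv g(x)-(x-\bar x)^TM(x-\bar x)$$
does not depend on the choice of $\bar x\in S$. It is nonnegative on $C$ by (1). We keep the labels of [7, Theorem 1] for the following statements:

(a) the AVI has a nondegenerate solution;

(c) the AVI has an error bound of order 1;

(d) $S=\{x\in C\mid\ell(x)=0\}$.

The other two statements of that theorem need no separate treatment. Weak sharpness (b) restates (c). The restricted minimum principle sufficiency (e) restates (d), because for $x\in C$ we have $\ell(x)=0$ exactly when $\ell$ is affine on $[\bar x,x]$ with slope zero.

**Proposition 2** *If a compact convex set $D$ is polyhedral at every point of a compact set $X\subseteq D$, then some polytope $P\subseteq D$ agrees with $D$ near $X$. If $C$ is polyhedral at every point of $S$, then the AVI has an error bound of order 2. It has one of order 1 if, in addition, (a) holds or $M$ is skew-symmetric.*

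**Proof** Cover $X$ by the interiors of finitely many cubes that each meet $D$ in a polytope. The convex hull $P$ of these polytopes proves the first statement.

Now take $D=C$ and $X=S$. The solution set of the AVI on $P$ is convex and agrees with $S$ near $S$, so it equals $S$. Nondegeneracy is unchanged, and the gap function for $P$ is at most $g$. We may therefore assume $C=P$.

Then $\ell$ is a maximum of finitely many affine functions, and
$$S=\{x\in P\mid (M+M^T)(x-\bar x)=0,\ \ell(x)\le0\}.$$
Hoffman's bound gives, as in [14],
$$\operatorname{dist}(x\mid S)\lesssim\|(M+M^T)(x-\bar x)\|+\ell(x)\lesssim\sqrt{g(x)}.$$
The last statement is the theorem of Ferris and Pang. □

The next result requires polyhedrality at only one solution.

**Proposition 3** *Suppose $C$ is polyhedral at a nondegenerate solution $\hat x$, and the face $G\equiv\{x\in C\mid F(\hat x)^T(x-\hat x)=0\}$ is amenable. Then (c) holds. In particular, (c) holds whenever $S$ meets the interior of $C$.*

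**Proof** Let $\hat x=0$, $T=T_C(0)$, $N=N_C(0)$, and $L=T\cap q^\perp=N^\perp$. For some $\rho>0$, the set $C$ contains all vectors of $T$ of norm at most $\rho$. Hence $G=C\cap L$ contains the ball of radius $\rho$ in $L$, and $\sigma(w)\ge\rho\operatorname{dist}(w\mid N)$ for all $w$.

For $x\in C$, Hoffman's bound, amenability, and (1) give
$$\operatorname{dist}(x\mid G)\lesssim\operatorname{dist}(x\mid L)\lesssim q^Tx\le g(x),\qquad\operatorname{dist}(-F(x)\mid N)\lesssim g(x).$$
Let $y$ be the projection of $x$ onto the polyhedron $Q\equiv\{y\in L\mid -F(y)\in N\}$, which contains $0$. Hoffman's bound yields $\|x-y\|\lesssim g(x)$. Thus $\delta\equiv\operatorname{dist}(y\mid G)\lesssim g(x)$.

The point $\tilde y=\rho y/(\rho+\delta)$ lies in $Q$. It also lies in $G$, being a convex combination of a point of $G$ and a vector of $L$ of norm at most $\rho$. Since $-F(\tilde y)\in N$ and $N\perp L$, the point $\tilde y$ is a solution. Finally, $\|y-\tilde y\|\lesssim\delta$.

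An interior solution is nondegenerate and has $G=C$, so it satisfies the hypotheses. □

Criteria of the following kind go back to [11]. We include the short proof.

**Proposition 4** *Let $N$ be a closed convex cone such that $N+R\nu$ is closed for every $\nu\in N$. Then $N$ is polyhedral.*

**Proof** We use induction on $\dim N-\dim\operatorname{lin}N$, the case of a subspace being trivial. Let $\nu\in N\setminus\operatorname{lin}N$. The closed cone $\operatorname{cone}(N-\nu)=N+R\nu$ has the same dimension as $N$ and a larger lineality space. It inherits the hypothesis, because
$$N+R\nu+R\nu'=N+R(\nu+\nu')\quad\text{for }\nu'\in N.$$
By induction, $N$ is polyhedral at $\nu$. A compact base of the pointed cone $N\cap(\operatorname{lin}N)^\perp$ is therefore polyhedral at all its points. By Proposition 2 it is a polytope. □

## 4 The Main Results

**Theorem 1** *Let $C\subseteq R^n$ be a convex body that is not a polytope, and let $\alpha(n-1)$ be the Hausdorff dimension of its set of exposed points.*

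*(i) Some AVI on $C$ with a skew-symmetric matrix of rank two has neither a nondegenerate solution nor an error bound of order 2.*

*(ii) The following bounds hold, even if only matrices of rank at most two are admitted:*
$$p_{\rm nd}(C)\ge1+\alpha,\qquad p_{\rm sk}(C)\ge2+\alpha,\qquad p_{\rm mon}(C)\ge2+2\alpha.\tag{3}$$

*Moreover, for every $n\ge2$ and $\alpha\in[0,1]$ there is such a body for which all three inequalities in (3) are equalities.*

**Theorem 2** *Let $C\subseteq R^n$ be a convex body.*

*(i) The implications (c) $\Rightarrow$ (a) $\Rightarrow$ (d) hold for every monotone AVI on $C$.*

*(ii) The implication (d) $\Rightarrow$ (a) holds for every monotone AVI on $C$ if and only if $C$ is a polytope.*

*(iii) The implication (a) $\Rightarrow$ (c) holds for every monotone AVI on $C$ if and only if*

* *(P1) every extreme point of $C$ is a vertex,*
* *(P2) $C$ is polyhedral at each of its points that is not extreme, and*
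* *(P3) every face of $C$ is amenable.*

*For every $n\ge2$, some body that is not a polytope satisfies (P1)–(P3).*

We divide the proofs into lemmas. The first supplies the skew-symmetric problems used in the lower bounds. Each is a quarter turn about a boundary point.

**Lemma 1** *Let $\bar x\in C$, let $u,c$ be orthonormal, and put $s(x)=u^T(x-\bar x)$ and $t(x)=c^T(x-\bar x)$. Suppose that $t\ge0$ on $C$, and that $s(x)\le0$ whenever $x\in C$ and $t(x)=0$. Suppose also that there are points $x_k\in C$ for which $s_k\equiv s(x_k)>0$ and $t_k\equiv t(x_k)=o(s_k)$. Then the AVI with*
$$F(x)=(cu^T-uc^T)(x-\bar x)$$
*has no nondegenerate solution, and there are $x_k'\in C$ with*
$$\operatorname{dist}(x_k'\mid S)\ge s_k,\qquad g(x_k')\le s_kt_k.$$

**Proof** We have
$$g(x)=\max_{z\in C}\,[\,t(x)s(z)-s(x)t(z)\,].\tag{4}$$
If $t(x)>0$, the choice $z=x_k$ with $k$ large shows that $g(x)>0$. If $t(x)=0$ and $s(x)<0$, any interior point $z$ shows the same. Hence $S=\{x\in C\mid s(x)=t(x)=0\}$.

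At every solution $F$ vanishes, while the normal cone is pointed and contains $-c$. So every solution is degenerate.

The function $\varphi(r)\equiv\min\{t(x)\mid x\in C,\ s(x)=r\}$ is convex and nonnegative on its domain, and $\varphi(0)=0$. Let $x_k'$ attain $\varphi(s_k)$. Then $\operatorname{dist}(x_k'\mid S)\ge s_k$.

Consider the bracket in (4) at $x=x_k'$. If $s(z)\le s_k$, it is at most $\varphi(s_k)s_k\le t_ks_k$. If $s(z)>s_k$, convexity gives $t(z)\ge s(z)\varphi(s_k)/s_k$, so the bracket is nonpositive. □

**Lemma 2** *If $C$ is not a polytope, then the hypotheses of Lemma 1 can be satisfied.*

**Proof** By Klee's theorem, some two-dimensional orthogonal projection $D$ of $C$ has infinitely many extreme points. After a translation, there are distinct nonzero extreme points $y_k\to0$ of $D$ with $y_k/\|y_k\|\to u$.

The vector $u$ lies on the boundary of $T_D(0)$, since otherwise $y_k$ would be interior to $D$ for large $k$. So the plane of $D$ contains a unit vector $c\perp u$ with $c^Ty\ge0$ on $D$.

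Suppose $\delta u\in D$ for some $\delta>0$, and let $w$ be an interior point of $D$. For large $k$, the point $y_k$ lies in the triangle with vertices $0,\delta u,w$ and is none of these vertices. This contradicts its extremality. It now suffices to choose preimages $\bar x,x_k\in C$ of $0,y_k$. □

The next lemma uses the standard covering estimate for Hölder maps [5], applied to the inverse of a selection of normals.

**Lemma 3** *Let $\alpha$ be as in Theorem 1, and let $0<\beta<\alpha$. There are an exposed point $\bar x$, a unit vector $c\in-\operatorname{ri}N_C(\bar x)$, and points $x_k\in C\setminus\{\bar x\}$ tending to $\bar x$, such that*
$$c^T(x_k-\bar x)=o(\|x_k-\bar x\|^{1+\beta}).\tag{5}$$
*Whenever such data exist for some $\beta>0$, the bounds (3) hold with $\beta$ in place of $\alpha$.*

**Proof** For each exposed point $x$ choose a unit vector $c(x)\in-\operatorname{ri}N_C(x)$. Since $x$ is exposed, it is the only minimizer of $c(x)^Ty$ over $y\in C$. Let $E_j$ be the set of exposed points $x$ such that
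$$c(x)^T(y-x)\ge j^{-1}\|y-x\|^{1+\beta}\quad\text{for all }y\in C.$$
For $x,y\in E_j$, adding the two inequalities gives
$$\|x-y\|^\beta\le j\,\|c(x)-c(y)\|.$$
The unit sphere is covered by $O(\delta^{-(n-1)})$ sets of diameter $\delta$. Hence $E_j$ is covered by equally many sets of diameter at most $(j\delta)^{1/\beta}$. It follows that $\bigcup_jE_j$ has Hausdorff dimension at most $\beta(n-1)$, so it omits some exposed point $\bar x$. This gives (5) with $c=c(\bar x)$. The points $x_k$ tend to $\bar x$ because the minimizer is unique.

Now assume (5), and consider three problems.

For $F\equiv c$, the unique solution $\bar x$ is nondegenerate and $g(x)=c^T(x-\bar x)$. There is no error bound of order $1+\beta$.

For $F(x)=cc^T(x-\bar x)$, we have $g(x)=(c^T(x-\bar x))^2$ on $C$ and $S=\{\bar x\}$. There is no error bound of order $2+2\beta$.

Finally, pass to a subsequence along which $(x_k-\bar x)/\|x_k-\bar x\|\to u$. Then $u\perp c$, and Lemma 1 applies with $t_k=o(s_k^{1+\beta})$. Its skew-symmetric problem has no error bound of order $2+\beta$. □

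We turn to the matching examples. At their nonpolyhedral points, the boundary will resemble the graph of $\|y\|^{1+\alpha}$.

**Definition 3** *A point $z\in C$ is* of type $\alpha$ *if there are a unit vector $e$ and positive functions $a_-,a_+$ with the following properties. As $r\downarrow0$, we have $a_+(r)\to0$ and*
$$r^{\alpha+\varepsilon}=O(a_-(r)),\qquad a_+(r^{1+\varepsilon})=o(a_-(r))\qquad\text{for every }\varepsilon>0.\tag{6}$$
*Furthermore:*

* *(T1) $e^T(x-z)\gtrsim\|x-z\|\,a_-(\|x-z\|)$ for all $x\in C\setminus\{z\}$ near $z$;*
* *(T2) for every small $r>0$ and every unit vector $\tau\perp e$, some $y\in C$ satisfies $\tau^T(y-z)\ge r$ and $e^T(y-z)\lesssim r\,a_+(r)$.*

By (T1) and convexity, $z$ is the only minimizer of $e^Tx$ on $C$. By (T2) and $a_+(r)\to0$, no normal at $z$ has a nonzero component orthogonal to $e$. Consequently,
$$N_C(z)=-R_+e,\quad\text{and }\{z\}\text{ is the only proper face of }C\text{ containing }z.\tag{7}$$

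**Lemma 4** *Suppose $S=\{z\}$, where $z$ is of type $\alpha$. Then the AVI has error bounds of all orders greater than $2+2\alpha$. This threshold can be replaced by $2+\alpha$ if $M$ is skew-symmetric, and by $1+\alpha$ if $z$ is nondegenerate.*

**Proof** Let $z=0$, fix $\varepsilon>0$, and consider $x\in C\setminus\{0\}$ near $0$. By (7), $q\in R_+e$, and the solution is nondegenerate exactly when $q\ne0$. In that case (1), (T1), and (6) give
$$g(x)\ge q^Tx\gtrsim\|x\|^{1+\alpha+\varepsilon},$$
which implies all the assertions. Assume from now on that $q=0$.

*Case 1: no vector $u$ satisfies both $Mu=e$ and $(M+M^T)u=0$.* The function
$$\psi(h)\equiv\|(M+M^T)h\|+\sigma(-Mh)$$
is continuous, nonnegative, and positively homogeneous on $R^n$. Since $\ker M\subseteq\ker(M+M^T)$, it is invariant under translation by $\ker M$. If $\psi(h)=0$, then $Mh\in R_+e$ by (7), and the case assumption forces $Mh=0$. Therefore $\psi(h)\gtrsim\operatorname{dist}(h\mid\ker M)$.

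Next, $\ker M\perp e$. Otherwise $\ker M$ would meet the interior of the half-space $T_C(0)$, and would contain a second solution. Hence
$$\|x\|^{1+\alpha+\varepsilon}\lesssim e^Tx\le\operatorname{dist}(x\mid\ker M)\lesssim\psi(x).$$
By (1), $\psi(x)\lesssim\sqrt{g(x)}$ in general, and $\psi(x)=g(x)$ if $M$ is skew-symmetric. This settles the case.

*Case 2: such a vector $u$ exists.* Then $u^Te=u^TMu=0$ and $M^Tu=-e$. Write $Mx=te+v$ with $v\perp e$. Since $u^Tv=u^TMx=-e^Tx$, we obtain
$$\|v\|\gtrsim\|x\|\,a_-(\|x\|),\qquad|t|\lesssim\|x\|.$$
Apply (T2) with $\tau=-v/\|v\|$ and $r=\|x\|^{1+\varepsilon}$. For the resulting $y$ and some constant $\kappa$,
$$g(x)\ge\sigma(-Mx)\ge-v^Ty-te^Ty\ge r\big(\|v\|-\kappa\|x\|\,a_+(r)\big).$$
By (6), the subtracted term is $o(\|v\|)$. Thus $g(x)\gtrsim\|x\|^{2+\alpha+2\varepsilon}$ near $0$, which completes the proof. □

**Lemma 5** *For every $n\ge2$ and $\alpha\in[0,1]$, there are a convex body $C\subseteq R^n$ that is not a polytope and a compact set $Z\subseteq\partial C$ such that*

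* *every point of $Z$ is of type $\alpha$;*
* *$C$ is polyhedral at every point of $C\setminus Z$;*
* *the exposed points of $C$ have Hausdorff dimension $\alpha(n-1)$.*

**Proof** For $\alpha=1$, take the Euclidean ball, with $Z=\partial C$ and $a_\pm(r)=r$. Assume $\alpha<1$. We first build a strictly convex body with the right behavior along $Z$, and then inscribe $C$ in it.

*Step 1: a function of one variable.* We construct a compact set $\Gamma\subseteq[0,1]$ and a strictly convex $C^1$ function $\varphi$ on $R$, with $\varphi(0)=\varphi'(0)=0$, such that
$$a_-(r)\lesssim|\varphi'(s\pm r)-\varphi'(s)|\lesssim a_+(r)\qquad(s\in\Gamma,\ 0<r\le1).\tag{8}$$
The functions $a_\pm$ will be increasing, tend to zero at zero, satisfy (6), and satisfy $a_\pm(2r)\lesssim a_\pm(r)$ for small $r$.

If $\alpha=0$, take $\Gamma=\{0\}$ and $a_\pm(r)=\exp(-\sqrt{\log(1/r)})$. Let $\varphi'$ be the odd function that equals $a_+(r)$ for $0<r\le1$ and equals $r$ for $r\ge1$.

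If $0<\alpha<1$, let $\Gamma$ be the self-similar Cantor set with two pieces of ratio $2^{-1/\alpha}$. Choose $\Lambda$ with $\log\Lambda>2/(1-\alpha)$, so that
$$\theta(t)\equiv t^{\alpha-1}/\log^2(\Lambda/t)$$
is decreasing on $(0,1]$. Let $\varphi'$ be the primitive, vanishing at $0$, of the function $\theta(\min\{1,\operatorname{dist}(\cdot\mid\Gamma)\})$, which is defined almost everywhere. Put $a_-(r)=r\theta(r)$ and $a_+(r)=r^\alpha$.

The lower bound in (8) holds because $\theta$ decreases. For the upper bound, let $s\in\Gamma$ and $0<t\le r\le1$. The set $\Gamma\cap[s-2r,s+2r]$ is covered by $O((r/t)^\alpha)$ intervals of length $t$. So the points of $[s-r,s+r]$ within distance $t$ of $\Gamma$ have measure $O(r^\alpha t^{1-\alpha})$. The points at distance between $2^{-j-1}r$ and $2^{-j}r$ therefore contribute $O(r^\alpha/(j+1)^2)$ to the integral. Summing over $j\ge0$ proves both local integrability and the upper bound.

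*Step 2: the body.* For $y\in R^{n-1}$ put $f(y)=\sum_i\varphi(y_i)$, and define
$$B\equiv\{(y,t)\mid f(y)\le t\le b-\|y\|^2\},\qquad Z\equiv\{(y,f(y))\mid y\in\Gamma^{n-1}\}.$$
Here $b$ is so large that the upper constraint is strict on $Z$. The body $B$ is strictly convex. The set $Z$ is a bi-Lipschitz image of $\Gamma^{n-1}$, so its Hausdorff dimension is $\alpha(n-1)$ [5].

We discretize $\partial B\setminus Z$ in the manner of a Whitney decomposition. For each integer $j$, choose a finite $2^{-j-2}$-net in
$$\{x\in\partial B\mid2^{-j}\le\operatorname{dist}(x\mid Z)\le2^{-j+1}\}.$$
Let $W$ be the union of these nets and of $n+1$ affinely independent points of $\partial B\setminus Z$. Then $W$ is countably infinite and accumulates only in $Z$. Every $x\in\partial B$ is within $\operatorname{dist}(x\mid Z)/4$ of $Z\cup W$. Define
$$C\equiv\operatorname{conv}(Z\cup W).$$
This is a convex body. Since $B$ is strictly convex, the exposed points of $C$ are exactly the points of $Z\cup W$. They are infinite in number and have the required dimension.

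*Step 3: the points of $Z$ are of type $\alpha$.* Let $z=(y^0,f(y^0))\in Z$, and let $e$ be the unit vector along $(-\nabla f(y^0),1)$. By (8), for small $r=\|y-y^0\|$,
$$r\,a_-(r)\lesssim f(y)-f(y^0)-\nabla f(y^0)^T(y-y^0)\lesssim r\,a_+(r).\tag{9}$$
For $x=(y,t)\in B$ we have $\|x-z\|\lesssim\|y-y^0\|+e^T(x-z)$. Hence either $e^T(x-z)\gtrsim\|x-z\|$ or $\|y-y^0\|\gtrsim\|x-z\|$. The first alternative gives (T1) directly, and the second gives it through (9).

For (T2), let $\tau\perp e$ be a unit vector. By (9), the point $x$ of the graph of $f$ vertically above $z+4r\tau$ satisfies $x=z+4r\tau+o(r)$, uniformly in $\tau$. Choose $w\in Z\cup W$ with $\|w-x\|\le\|x-z\|/4$. For small $r$, the point $w$ lies on the graph of $f$, with $\tau^T(w-z)\ge r$ and $\|w-z\|\le6r$. Now (9) gives $e^T(w-z)\lesssim r\,a_+(r)$.

*Step 4: polyhedrality off $Z$.* Only points $x\in\partial C\setminus Z$ need attention. By (7), the midpoint of $x$ and any point of $Z$ is interior to $C$. So $Z$ has a compact neighborhood $U$ such that $U-x$ lies in the interior of $\operatorname{cone}(C-x)$. Every nonzero $\nu\in N_C(x)$ is strictly negative on $U-x$.

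Fix $z^0\in Z$. Let $K$ be the cone generated by $z^0-x$ and the finitely many vectors $w-x$ with $w\in W\setminus U$. We claim that $K=\operatorname{cone}(C-x)$.

If not, the polar of $K$ contains some $\nu^1\notin N_C(x)$. Take a nonzero $\nu^0\in N_C(x)$, and let $\nu$ be the last point of the segment from $\nu^0$ to $\nu^1$ that lies in $N_C(x)$. Since $\nu\ne\nu^1$, we have $\nu^T(z^0-x)<0$. Hence $\nu$ is nonzero and is strictly negative on the compact set $U-x$. Points slightly farther along the segment are still negative on $U-x$, and they lie in the polar of $K$. They are thus nonpositive on $(Z\cup W)-x$ and belong to $N_C(x)$. This contradicts the choice of $\nu$. □

**Proof of Theorem 1** Lemmas 1 and 2 give (i), since $s_kt_k=o(s_k^2)$. Statement (ii) follows from (i) when $\alpha=0$, and from Lemma 3 by letting $\beta\uparrow\alpha$ when $\alpha>0$.

For sharpness, take $C$ from Lemma 5 and any monotone AVI on it. If $S$ meets the interior of $C$, Proposition 3 gives an error bound of order 1. Otherwise the convex set $S$ lies in a proper face. By (7), either $S$ is a single point of $Z$, and Lemma 4 applies, or $S\cap Z=\emptyset$, and Proposition 2 applies. Together these cases give the reverse inequalities in (3). □

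Two more lemmas are needed for Theorem 2.

**Lemma 6** *On every convex body, (c) implies (a), and (a) implies (d).*

**Proof** Assume (c), and translate so that $0\in\operatorname{ri}S$. Put $K=T_C(0)\cap q^\perp$ and $L=\operatorname{span}S$. By (2), $L\subseteq K$. For $l\in L$ and small $\varepsilon$, (2) also gives $q\pm\varepsilon Ml\in K^*$ and $M^Tl=-Ml$. It follows that
$$l^TMh=0\quad\text{for all }l\in L,\ h\in K.\tag{10}$$

We claim that
$$h\in K,\ Mh\in K^*\ \Longrightarrow\ h\in L.\tag{11}$$
Indeed, since $C\cap q^\perp\subseteq K$, such an $h$ satisfies
$$g'(0;h)=q^Th+\max\{-z^TMh\mid z\in C\cap q^\perp\}=0.$$
Choose $x_k\in C$ and $t_k\downarrow0$ with $x_k/t_k\to h$. Since $g$ is locally Lipschitz, $g(x_k)=o(t_k)$. By (c), $\operatorname{dist}(x_k\mid L)=o(t_k)$, which proves (11).

Suppose $K$ is not a subspace. Then some $c\in K^*$ has $-c\notin K^*$. For $\varepsilon>0$, the solvability of strongly monotone complementarity problems [4] provides $h_\varepsilon\in K$ with
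$$(M+\varepsilon I)h_\varepsilon-c\in K^*.$$
Since $K^*\perp L$, (10) shows that $h_\varepsilon\perp L$.

Let $\varepsilon\downarrow0$. If $h_\varepsilon$ has a limit point $h$, then $Mh\in c+K^*\subseteq K^*$. By (11), $h=0$, and so $-c\in K^*$, a contradiction. Otherwise $\|h_\varepsilon\|\to\infty$, and a limit point of $h_\varepsilon/\|h_\varepsilon\|$ contradicts (11). Thus $K$ is a subspace, and (a) holds.

Now let $0$ be a nondegenerate solution, and let $x\in C$ satisfy $\ell(x)=0$. By (1), $q^Tx=0$ and $-F(x)\in N_C(0)$. Nondegeneracy gives $x\in N_C(0)^\perp$. Hence $F(x)^Tx=0$, and $x\in S$. This proves (d). □

**Lemma 7** *If (a) implies (c) for every skew-symmetric AVI on $C$, then (P1)–(P3) hold.*

**Proof** Let $E(\nu)$ be the face of $C$ on which $\nu^Ty$ is maximal. Call $\nu$ *sharp* if the AVI with $F\equiv-\nu$ satisfies (c). This means that for some $\gamma$,
$$\operatorname{dist}(y\mid E(\nu))\le\gamma\,(\sigma(\nu)-\nu^Ty)\quad\text{for all }y\in C.$$
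If $\nu$ is sharp and $x\in E(\nu)$, then, as in the theory of weak sharp minima [3],
$$N_{E(\nu)}(x)=N_C(x)+R\nu,\qquad T_{E(\nu)}(x)=T_C(x)\cap\nu^\perp.\tag{12}$$
To see this, let $w\in N_{E(\nu)}(x)$. Then $w^T(y-x)\le\|w\|\operatorname{dist}(y\mid E(\nu))$ for $y\in C$, so $w+\gamma\|w\|\nu\in N_C(x)$. The opposite inclusion is clear, and the second identity follows by polarity.

*Proof of (P1) and (P3).* Let $x\in C$ and $\nu\in\operatorname{ri}N_C(x)$. Then $x$ is a nondegenerate solution for $F\equiv-\nu$, so $\nu$ is sharp. By (12), $T_{E(\nu)}(x)$ is the subspace $N_C(x)^\perp$. Therefore
$$x\in\operatorname{ri}E(\nu),\qquad\operatorname{cone}(E(\nu)-x)=N_C(x)^\perp.\tag{13}$$
If $x$ is extreme, then $E(\nu)=\{x\}$, and (13) gives (P1). If $x$ lies in the relative interior of a face $G$, then $G=E(\nu)$, and sharpness gives (P3).

*Every $\nu$ with $\dim E(\nu)\ge1$ is sharp.* Translate so that $0\in\operatorname{ri}E(\nu)$, and put $N=N_C(0)$. Then $N\perp E(\nu)$. It suffices to show that $\nu\in\operatorname{ri}N$.

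Suppose not. Take $\nu^0\in\operatorname{ri}N$ and put $w=\nu-\nu^0$, so that $\nu^0+sw\notin N$ for $s>1$. Choose $u\ne0$ with $2u\in E(\nu)$, and consider the skew-symmetric problem
$$F(y)=-\nu^0-\frac{u^Ty}{\|u\|^2}\,w+\frac{w^Ty}{\|u\|^2}\,u.$$
The origin is a nondegenerate solution. By (2), every solution $y$ satisfies $-F(y)\in N$. Since $u\perp N$, this forces $w^Ty=0$, and then $u^Ty\le\|u\|^2$. Hence
$$\operatorname{dist}((1+\tau)u\mid S)\ge\tau\|u\|\quad\text{for }0<\tau\le1.$$
On the other hand, as $\tau\downarrow0$,
$$g((1+\tau)u)=\sigma(\nu+\tau w)=\tau\max_{z\in E(\nu)}w^Tz+o(\tau)=o(\tau).$$
This contradicts (c).

*Proof of (P2).* Let $x\in C$ be a point that is not extreme. Every $\nu\in N_C(x)$ has $\dim E(\nu)\ge1$ and is therefore sharp. By (12) and Proposition 4, $N_C(x)$ is polyhedral. So is $T\equiv T_C(x)$.

The cone $T$ is generated by its lineality space $L$ and its faces of dimension $\dim L+1$. By (13), $L\subseteq\operatorname{cone}(C-x)$. Each of those faces has the form $T\cap\nu^\perp$ with $\nu\in N_C(x)$. By (12), it contains a vector of $E(\nu)-x$ outside $L$, and this vector and $L$ generate it. Thus $\operatorname{cone}(C-x)=T$, which proves (P2). □

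**Proof of Theorem 2** Statement (i) is Lemma 6.

For (ii), the implication holds on polytopes by the theorem of Ferris and Pang. On any other body, the problem in Theorem 1(i) violates (a). It satisfies (d), because $\ell=g$ when $M$ is skew-symmetric.

In (iii), necessity is Lemma 7. Conversely, assume (P1)–(P3), and let $0$ be a nondegenerate solution. If $0$ is extreme, then $-q$ is interior to $N_C(0)$, so $g(x)\ge q^Tx\gtrsim\|x\|$ on $C$. If $0$ is not extreme, Proposition 3 applies.

It remains to give the example. Let $\chi$ be the continuous function on $[0,1]$ that interpolates $t(2-t)$ linearly between the points $2^{-k}$, $k\ge0$. Put
$$C=\{(y,t)\in R^{n-1}\times[0,1]\mid\|y\|_\infty\le\chi(t)\}.$$
This convex body has infinitely many extreme points and is polyhedral at every point except the origin. The origin is a vertex, because $\|y\|_\infty\le2t$ on $C$. Thus (P1) and (P2) hold.

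Since $\chi(t/2)>\chi(t)/2$ for $0<t\le1$, the midpoint of the origin and any other point of $C$ is interior. So every proper face other than $\{0\}$ avoids the origin. By Proposition 2, $C$ agrees with a polytope near such a face. Hoffman's bound and compactness then show that the face is amenable. The faces $\{0\}$ and $C$ are trivially amenable, so (P3) holds. □

The orders in Theorem 1 are infima. In particular, for $\alpha=0$ our example has error bounds of every order above 2, while order 2 itself fails by part (i). Also, the dimension of the exposed points gives no upper bound on the orders. For example, minimizing a coordinate over the unit ball of the $p$-norm shows that $p_{\rm nd}\ge p$ there, for every finite $p\ge2$.

We close with two consequences. The first shows that the Goldman–Tucker property and the square-root bound each characterize polytopes. It follows from the theorem of Ferris and Pang, Proposition 2, and Theorem 1(i).

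**Corollary 1** *For a convex body $C$, the following are equivalent:*

*(i) $C$ is a polytope;*

*(ii) every skew-symmetric AVI on $C$ has a nondegenerate solution;*

*(iii) every skew-symmetric AVI on $C$ has an error bound of order 2;*

*(iv) every monotone AVI on $C$ has an error bound of order 2.*

The second covers all bodies described by second-order cone or semidefinite constraints. Among such bodies, only polytopes have smaller worst-case orders than the Euclidean ball.

**Corollary 2** *If a semialgebraic convex body $C$ is not a polytope, then*
$$p_{\rm nd}(C)\ge2,\qquad p_{\rm sk}(C)\ge3,\qquad p_{\rm mon}(C)\ge4.$$
*Equality holds for the Euclidean ball in every dimension $n\ge2$.*

**Proof** By Straszewicz's theorem [16, Theorem 18.6], $C$ has infinitely many exposed points. The pairs $(x,c)$ with $x$ exposed, $\|c\|=1$, and $-c\in\operatorname{ri}N_C(x)$ form a semialgebraic set with an infinite projection onto the first factor. By semialgebraic selection and piecewise smoothness [2], this set contains a $C^1$ arc $(x(s),c(s))$ with $x'(0)\ne0$. For small $s$,
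$$c(0)^T(x(s)-x(0))\le(c(0)-c(s))^T(x(s)-x(0))\lesssim\|x(s)-x(0)\|^2.$$
Thus (5) holds for every $\beta\in(0,1)$, and Lemma 3 gives the bounds. The ball is the example for $\alpha=1$ in Theorem 1. □
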